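# Which Basis Does Full-Batch AdamW Choose? Uniform Channels under Rotation Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Malik and Li observed that Adam leads transformers to more uniform weights and Hessian diagonals than SGD does. They proved this for a two-layer linear network with one output and a tiny initialization. We prove a uniformity theorem for every analytic loss that is invariant under rotations of a hidden space, such as the value-output space of a softmax attention head.

Consider full-batch AdamW with weight decay $\lambda>0$, a positive stability constant, $\beta_1\le\beta_2$ and a sufficiently small constant step. We show that it converges. From almost every initialization, the limiting weights $W$ attached to the hidden space either vanish or have all their channels within a factor $K(\mu)$ of one another in $\ell_3$ norm, where $\mu=\lambda\|W\|_\infty<1$. This factor depends on nothing else. It tends to $(3+\sqrt5)/2$ as $\mu\to0$, and that constant is optimal. If $W$ has rank one, the Hessian diagonal is exactly constant across channels. A channel-wise variant of AdamW gives exactly equal Euclidean norms at every rank.

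For minibatch noise we prove a more restricted result, about averaged dynamics with factored second moments. At nondegenerate, linearly stable equilibria, all but $O(r^2)$ channels of a rank-$r$ matrix product have exactly the same empirical Fisher curvature.

## 1 Introduction

Training a neural network means minimizing a loss that has many equivalent minimizers. They compute the same function but can look very different coordinate by coordinate. An optimizer therefore selects the geometry it will meet, in addition to reacting to it.

Jiang, Malik and Li [JML23] measured this selection by $R_{\rm med}$, the ratio of the largest to the median entry of the Hessian diagonal. On language models they found smaller values for Adam than for SGD with momentum (SGD+M). They also found that Adam's weight matrices spread their mass more evenly over rows. Their theorem gives $R_{\rm med}=1+o(1)$ for Adam and $\Omega(\log d)$ for SGD+M on a linear network of width $d$. Its proof follows the trajectory explicitly, which is out of reach for a transformer. This leaves the following question.

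> *Does an adaptive method enforce uniformity for a reason that is independent of the data, the initialization and the rest of the network?*

We give such a reason for AdamW. Many hidden spaces can be rotated without changing the network's function. The loss is indifferent to the basis of such a space, and so is SGD. Full-batch AdamW with a small step decreases the loss plus a penalty of the form
$$c_2\|\theta\|_2^2+c_3\|\theta\|_3^3+\cdots,\qquad c_2,c_3>0.$$
The quadratic term is also indifferent to the basis. The higher terms therefore decide it, and a basis with one channel much larger than another is a saddle point.

Our contributions are as follows.

- For analytic losses with a rotation symmetry, small-step full-batch AdamW converges. From almost every start, its channels all vanish or agree in $\ell_3$ norm up to $K(\mu)$ (Theorem 1). The value $K(0)$ is optimal (Proposition 1).
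- In the same setting, keeping one second moment per channel makes the Euclidean norms exactly equal (Theorem 2). SGD+M from an isotropic Gaussian start keeps a logarithmic imbalance when the effective rank is bounded (Theorem 3).
- These results transfer to the Hessian diagonal, exactly in rank one and with explicit factors for well-conditioned matrix products (Corollary 1).
- For averaged minibatch dynamics with factored second moments, linear stability equalizes the empirical Fisher curvature of all but $O(r^2)$ channels (Theorem 4).

## 2 Related work

**Implicit bias of Adam and AdamW.** Xie and Li [XL24] show that if full-batch AdamW [LH19] converges, its limit is a KKT point of an $\ell_\infty$-constrained problem. Gronich and Vardi [GV26a, GV26b] study the corresponding margin bias on homogeneous networks and its dependence on the step schedule. Our potential function uses an idea of Chen et al. [CLLL24]: decoupled decay combined with a monotone nonlinearity adds a conjugate penalty. The small-step limit of Adam appears in [MWE21]. The additional ingredient here is second-order optimality for the discrete algorithm.

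**Dependence on the basis.** Adam separates rotationally equivalent models [Sin26], and it has been linked to outlier channels [ELO23]. With label noise it reduces $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$ [LWL25]. That quantity is concave in the diagonal, so this noise effect need not favor uniformity. It is absent from the regimes we study.

**Equalization.** Kosson et al. [KMJ24] predict equal neuron norms for AdamW from a random-walk model of scale-invariant weights. Mianjy et al. [MAV18] prove that dropout equalizes shallow linear networks. Their rotation argument is the closest precedent for the algebra in Theorem 2. Pairwise rotations go back to factor analysis [Kai58], and perturbation along a null vector is standard in low-rank factorization [BM05].

**Avoiding saddles.** We follow the stable-set and countable-cover strategy of [LSJR16, PP17]. AdamW needs a further step, because its moments start at zero and its initial states therefore already form a null set.

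## 3 Overview of results and setup

### 3.1 Issues of first-order analyses

Under a rotation symmetry, a zero channel has zero gradient and stays zero. A fixed point may therefore use a few channels and leave all the others empty. Stationarity and KKT conditions cannot exclude this. We must determine which fixed points the algorithm actually reaches.

### 3.2 Setup of the theoretical analysis

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. For nonnegative numbers $x_1,\dots,x_d$, let
$$R_{\rm med}(x_i)=\frac{\max_i x_i}{\operatorname{median}_i x_i},\qquad R_{\min}(x_i)=\frac{\max_i x_i}{\min_i x_i}.$$
An upper bound on $R_{\min}$ is also one on $R_{\rm med}$.

**Assumption 1 (Smoothness).** The loss $L:\mathbb R^D\to\mathbb R$ is real analytic.

This covers any finite dataset and any network built from linear maps, softmax, GELU or SiLU, and normalization with a positive offset, under square or cross-entropy loss.

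**Assumption 2 (Rotation symmetry).** The parameters split as $\theta=(W,\vartheta)$ with $W\in\mathbb R^{N\times d}$, and $L(WQ,\vartheta)=L(W,\vartheta)$ for every orthogonal $Q$.

We call the columns $w_1,\dots,w_d$ of $W$ the *channels*. Each collects all weights entering or leaving one hidden coordinate. Some results use the following special case.

**Assumption 3 (Product form).** The matrix $W$ stacks two matrices $U$ and $V$, so that $w_i=(u_i,v_i)$, and $L=\mathcal L(UV^T,\vartheta)$ with $\mathcal L$ of class $C^2$.

Assumption 3 holds for the value-output pair of an attention head, a plain dot-product query-key pair, a low-rank adapter and each hidden layer of a deep linear network. Assumption 2 also holds for the residual stream of a transformer whose normalization is RMSNorm without gains.

**Algorithm.** Partition the coordinates into blocks $I$. Fix $\lambda,\xi>0$ and $0\le\beta_1\le\beta_2<1$. With $g_t=\nabla L(\theta_t)$, the update is
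$$
\begin{aligned}
m_t&=\frac{1-\beta_1}{1-\beta_1^{t+1}}\sum_{j=0}^t\beta_1^jg_{t-j},\qquad
s_{t,I}^2=\frac{1-\beta_2}{1-\beta_2^{t+1}}\sum_{j=0}^t\beta_2^j|g_{t-j,I}|^2,\\
\theta_{t+1,I}&=\theta_{t,I}-\eta\Big(\frac{m_{t,I}}{s_{t,I}+\xi}+\lambda\theta_{t,I}\Big).
\end{aligned}\tag{1}
$$
Singleton blocks give standard **AdamW**, with bias correction and zero initial moments. If each channel is a block, we call (1) **channel-wise AdamW**.

## 4 The uniformity of hidden channels

For $\mu\in[0,1)$, define $K(\mu)\ge1$ by
$$K(\mu)+\frac1{K(\mu)}=1+\frac{2-\mu}{(1-\mu)^2}.$$
Thus $K(0)=(3+\sqrt5)/2\approx2.62$ and $K(0.1)<3.02$.

**Theorem 1.** *Under Assumptions 1 and 2, fix $\lambda,\xi,\beta_1,\beta_2$ as above and a radius $R$. There is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$, AdamW converges from every $\theta_0$ with $|\theta_0|\le R$. At the limit,*
$$\mu:=\lambda\|W\|_\infty=\frac{\|\nabla_WL\|_\infty}{\|\nabla_WL\|_\infty+\xi}<1.$$
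*For Lebesgue-almost every such $\theta_0$, either the limit has $W=0$ or the following hold, with $r=\operatorname{rank}W$.*

1. *Every channel is nonzero, and $R_{\min}(\|w_i\|_3)\le K(\mu)$.*
2. *All but at most $r$ channels satisfy*
$$\frac{\|w_i\|_\infty}{\|W\|_\infty}\ \ge\ \max\Big\{\frac1{2N^{1/3}},\ 1-\sqrt{N(1-\mu)}\Big\}.$$
3. *If $r=1$, then $w_i=\pm w_1$ for every $i$.*

The exceptional null set does not depend on the hidden space. In a transformer, the theorem therefore applies to all heads at once.

The first two parts cover complementary regimes. Part 1 is strongest when the weights are well below $1/\lambda$. This is guaranteed for small $\lambda$: if $L$ is bounded below and $\lambda\|\theta_0\|_\infty\le1/2$, then
$$\mu^2\le\frac{2\lambda}{\xi}\big(L(\theta_0)-\inf L\big)+2\lambda^2|\theta_0|^2.\tag{2}$$
Part 2 is strongest in the sign-descent regime, where $\|\nabla_WL\|_\infty\gg N\xi$. There, all but $r$ channels have nearly the same $\ell_\infty$ norm.

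**Proposition 1.** *Let $1\le K<K(0)$. For every sufficiently small $\lambda$, there is a loss $\tau\|WW^T-C\|_F^2$ on $2\times2$ matrices with the following property. For every sufficiently small $\eta$, AdamW converges from a nonempty open set to a point with $R_{\min}(\|w_i\|_3)=K$ and $\mu=\lambda K$.*

The remaining imbalance comes from entrywise normalization, and changing the blocks removes it.

**Theorem 2.** *In the setting of Theorem 1, channel-wise AdamW also converges for all sufficiently small $\eta$. For almost every $\theta_0$, its limit satisfies $|w_1|=\dots=|w_d|$.*

For SGD+M, the basis is inherited from the initialization. Under Assumption 3, define
$$B_{kl}=\sum_j\frac{\partial^2\mathcal L}{\partial M_{jk}\,\partial M_{jl}},\qquad M=UV^T.$$

**Theorem 3.** *Suppose that every minibatch loss is differentiable and satisfies Assumption 2. Let the rows of $W_0$ be independent centered isotropic Gaussians, independent of $\vartheta_0$ and of the batches. Run SGD with any prescribed steps, momentum and weight decay. At a fixed time, or at the limit when it exists, let $S=W^TW$ or, under Assumption 3, $S=V^TBV$. Outside an event whose probability tends to zero as $d\to\infty$, if $S$ is nonzero and positive semidefinite then*
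$$R_{\rm med}(S_{ii})\ \ge\ \frac{\log d}{2}\cdot\frac{\|S\|_{\rm op}}{\operatorname{tr}S}.$$

This lower bound is informative when the effective rank is small compared with $\log d$. At high effective rank, a random basis can already be quite uniform. Theorem 1 has no such reliance on isotropy, and also applies to starting points with large outliers.

## 5 The uniformity of the Hessian diagonal

Under Assumption 3, the diagonal Hessian entries of $U$ in channel $i$ sum to
$$h_i:=\sum_j\frac{\partial^2L}{\partial U_{ji}^2}=v_i^TBv_i.\tag{3}$$
The matrix $B$ does not depend on the hidden basis. When it is positive definite on the span of the $v_i$, let $\kappa$ be its condition number there.

**Corollary 1.** *For almost every initialization in Theorems 1 and 2, a limit with $W\neq0$ has the following properties.*

1. *For AdamW with $r=1$, each entry $\partial^2L/\partial W_{ji}^2$ is independent of $i$. Under Assumption 3, $r=1$ is automatic if $U$ has one row.*
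2. *For AdamW under Assumption 3, if $\kappa$ is defined, then*
$$R_{\min}(h_i)\le \frac{\kappa N^{1/3}K(\mu)^2}{1-\mu}.$$
*If also $d>2r$, then $R_{\rm med}(h_i)\le16\kappa N^{5/3}$, whatever the value of $\mu$.*
3. *For channel-wise AdamW under Assumption 3, if $\kappa$ is defined, then $R_{\min}(h_i)\le\kappa$.*

*In the one-output model $L=\frac12|W_2W_1-A|^2$ of [JML23], with $|A|>\xi\lambda$, AdamW's limit has $R_{\rm med}=1$ in both layers for almost every initialization.*

In that model, a nonzero limit of constant-step, full-batch SGD+M with weight decay has rank one. Theorem 3 then gives $R_{\rm med}\ge\frac12\log d$ with high probability.

## 6 The low rank structure and minibatch noise

In minibatch training, noise usually dominates $\xi$. We now set $\xi=0$ and study the equation obtained by replacing the moments with their expectations.

Suppose that every minibatch loss has product form. Let $\Gamma$ be its gradient with respect to $M$, and let $G=\mathbb E\Gamma$. The gradient second moments are
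$$S^U_{ji}=\mathbb E(\Gamma V)_{ji}^2,\qquad S^V_{ki}=\mathbb E(\Gamma^TU)_{ki}^2.$$
As in Adafactor [SS18], replace each matrix $S$ by
$$\widehat S_{ji}=\frac{(\sum_{i'}S_{ji'})(\sum_{j'}S_{j'i})}{\sum_{j',i'}S_{j'i'}}.$$
With entrywise division, the averaged dynamics are
$$\dot U=-\frac{GV}{\sqrt{\widehat S^U}}-\lambda U,\qquad
\dot V=-\frac{G^TU}{\sqrt{\widehat S^V}}-\lambda V,\qquad
\dot\vartheta=F_0(M,\vartheta).\tag{4}$$
Here $F_0$ is arbitrary. If $S^U$ and $S^V$ always have rank one, the first two equations are also those of averaged AdamW. We measure the empirical Fisher curvature of channel $i$ by
$$f_i=\Big(\sum_jS^U_{ji}\cdot\sum_kS^V_{ki}\Big)^{1/2}.$$

**Theorem 4.** *Let $F_0$ and the first two moments of $\Gamma$ be $C^1$ functions of $(M,\vartheta)$. Consider an equilibrium of (4) at which $\widehat S^U$ and $\widehat S^V$ have positive entries and the Jacobian has no eigenvalue with positive real part. Let $r=\operatorname{rank}(UV^T)$. Then $f_i=\max_af_a$ for all but at most $2r^2+5r$ channels. In particular, $R_{\rm med}(f_i)=1$ if $d>4r^2+10r$.*

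No condition number enters this result. Unlike Theorem 1, it makes no claim of convergence.

## 7 Conclusion and future work

For small-step full-batch AdamW, rotation symmetry and analyticity suffice to force the channels of a hidden space to comparable sizes. This gives a uniformity guarantee inside softmax transformers of any depth, on any data.

The results have clear limits. They require positive decoupled decay, so they do not explain the experiments of [JML23] that use plain Adam. They do not cover neurons with an elementwise nonlinearity. The threshold $\eta_0$ depends on $\xi$ and can be very small, and we prove no rate of equalization or of optimization. The main open problem is to treat entrywise AdamW with noise at a finite step, where equalization may compete with the drift found in [LWL25].

## A Proof sketch of Theorem 1

The proof has three steps.

First, for small $\eta$, the update (1) equals a memoryless update up to a *relative* error $O(\eta)$. It therefore decreases a potential $\Phi=L+\Omega$ and converges.

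Second, a strict saddle of $\Phi$ is linearly unstable for the full recursion, including the moments. Runs that start with zero moments have moments that are Lipschitz functions of their current parameters. Together, these facts show that only a null set of initial parameters can converge to a strict saddle.

Third, rotations leave $L$ unchanged. The second derivative of $\Omega$ along every rotation is thus nonnegative at the limit. This inequality involves only the weights, and Hölder's inequality turns it into the bound $K(\mu)$.

## B Analysis of SGD+M

*Proof of Theorem 3.* Replacing $W$ by $WQ$ multiplies each gradient in $W$ by $Q$ and leaves the gradient in $\vartheta$ unchanged. By induction, the run from $(W_0Q,\vartheta_0)$ is $(W_tQ,\vartheta_t)$. Take $Q$ Haar-distributed and independent of the run. The rotated run has the original law, and its statistic is $Q^TSQ$.

Condition on a run for which $S$ is defined, nonzero and positive semidefinite. Let $e$ be a top unit eigenvector. Then $z=Q^Te$ is uniform on the sphere, and
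$$(Q^TSQ)_{ii}\ge\|S\|_{\rm op}z_i^2.$$
Write $z=\zeta/|\zeta|$ with $\zeta$ standard Gaussian. With probability tending to one, $|\zeta|^2\le1.2d$ and $\max_i\zeta_i^2\ge1.2\log d$. The largest diagonal entry is then at least $\|S\|_{\rm op}(\log d)/d$. By Markov's inequality, the median is at most $2\operatorname{tr}(S)/d$. ∎

## C Analysis of AdamW

The three lemmas below hold for any block partition and use only Assumption 1. Define
$$\psi(y)_I=\frac{y_I}{|y_I|+\xi},\qquad F(\theta)=\psi(\nabla L(\theta))+\lambda\theta.$$
On the open set where $\lambda|\theta_I|<1$ for every $I$, define
$$\rho(s)=\int_0^s\frac{\xi\lambda u}{1-\lambda u}\,du,\qquad \Omega(\theta)=\sum_I\rho(|\theta_I|),\qquad\Phi=L+\Omega.$$
The gradient $\pi=\nabla\Omega$ satisfies
$$\pi(\theta)_I=\frac{\xi\lambda\theta_I}{1-\lambda|\theta_I|},\qquad\psi(\pi(\theta))=\lambda\theta.\tag{5}$$
Both $\pi$ and $\psi$ are $C^1$, including at zero blocks. Hence $\Phi$ is $C^2$.

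Let
$$\mathcal C=\{\max_I|\theta_I|\le\max(R,1/\lambda)\},\qquad g_{\max}=\max_{\mathcal C}|\nabla L|,\qquad c=\frac{\xi}{3(g_{\max}+\xi)},$$
and put $\mathcal C'=\{\lambda\max_I|\theta_I|\le1-c\}$. Write the update as $\theta_{t+1}=\theta_t-\eta T_t$. Constants $C$ depend only on $L,R,\lambda,\xi,\beta_1,\beta_2$ and the partition. In each lemma, $\eta$ is small enough in terms of these data.

**Lemma 1.** *A run started in $\mathcal C$ stays there. It enters $\mathcal C'$ in finite time and never leaves it afterwards. It satisfies*
$$|T_t-F(\theta_t)|\le C\eta|F(\theta_t)|.\tag{6}$$
*For two such runs, with $\Delta_t=\theta_t-\tilde\theta_t$,*
$$|\Delta_{t+1}-\Delta_t|\le C\eta|\Delta_t|,\qquad|m_t-\tilde m_t|+|s_t-\tilde s_t|\le C|\Delta_t|.\tag{7}$$

**Lemma 2.** *The potential $\Phi$ does not increase once the run is in $\mathcal C'$. Every run from $\mathcal C$ converges to a critical point of $\Phi$.*

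**Lemma 3.** *For almost every $\theta_0\in\mathcal C$, the limit satisfies $\nabla^2\Phi\succeq0$.*

### C.1 Proof of Theorem 1

Lemma 2 gives convergence. At the limit, $\nabla L=-\pi$, so (5) gives the formula for $\mu$.

For (2), the hypothesis puts $\theta_0$ in $\mathcal C'$. Combine the monotonicity of $\Phi$ with $\rho(s)\ge\xi\lambda s^2/2$, and with $\rho(s)\le\xi\lambda s^2$ when $\lambda s\le1/2$.

Now take a limit covered by Lemma 3, with $W\ne0$, and set $x_{ji}=\lambda|W_{ji}|$. For a skew-symmetric $X$, the loss is constant along $We^{tX}$. Since $\nabla\Phi=0$ and $\nabla^2\Phi\succeq0$, the first derivative of $\Omega$ along this curve vanishes at $t=0$, and the second is nonnegative. Explicitly,
$$\sum_{j,i}\frac{W_{ji}(WX)_{ji}}{1-x_{ji}}=0,\qquad
\sum_{j,i}\Big[\frac{(WX)_{ji}^2}{(1-x_{ji})^2}+\frac{W_{ji}(WX^2)_{ji}}{1-x_{ji}}\Big]\ge0.\tag{8}$$

**Part 1.** For $a\ne b$, take $X=e_ae_b^T-e_be_a^T$. The inequality in (8) becomes
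$$\sum_j\Big[\frac{x_{ja}^2}{1-x_{ja}}+\frac{x_{jb}^2}{1-x_{jb}}\Big]\le\sum_j\Big[\frac{x_{ja}^2}{(1-x_{jb})^2}+\frac{x_{jb}^2}{(1-x_{ja})^2}\Big].$$
Let $c_\mu=(2-\mu)/(1-\mu)^2$. For $x\in[0,\mu]$ we have $(1-x)^{-1}\ge1+x$ and $(1-x)^{-2}\le1+c_\mu x$. After these substitutions, the quadratic terms cancel. With $p=\|w_a\|_3$ and $q=\|w_b\|_3$, Hölder's inequality gives
$$p^3+q^3\le c_\mu(p^2q+pq^2).$$
If $p>0$, this forces $q>0$. Dividing by $pq(p+q)$ yields $p/q+q/p\le1+c_\mu$, and hence $p/q\le K(\mu)$.

**Part 2.** Let channel $a$ contain an entry of largest magnitude. We claim that all but $r$ channels $i$ satisfy
$$\sum_j\frac{x_{ja}^2}{(1-x_{ji})^2}\ge\sum_j\frac{x_{ja}^2}{1-x_{ja}}.\tag{9}$$
Channel $a$ itself does. If more than $r$ channels fail, there is a unit vector $z\in\ker W$ supported on them, and $z_a=0$. For $X=e_az^T-ze_a^T$, we have $WX=w_az^T$ and $WX^2=-w_ae_a^T$. Then (8) says that the average of the left side of (9), with weights $z_i^2$, is at least its right side. This is a contradiction.

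For a channel satisfying (9), put $y=\lambda\|w_i\|_\infty$ and $\omega_j=x_{ja}^2/\sum_kx_{ka}^2$. Then
$$(1-y)^{-2}\ge\sum_j\frac{\omega_j}{1-x_{ja}}.$$
The term with $x_{ja}=\mu$ has $\omega_j\ge1/N$. Keeping only this term gives $y\ge1-\sqrt{N(1-\mu)}$.

Alternatively, Jensen's inequality gives $(1-y)^2\le1-\bar x$, where
$$\bar x=\sum_j\omega_jx_{ja}=\lambda\frac{\|w_a\|_3^3}{|w_a|^2}\ge\frac{\lambda\|w_a\|_3}{N^{1/3}}\ge\frac{\mu}{N^{1/3}}.$$
Thus $y\ge\bar x/2$. Divide both bounds by $\mu<1$ to obtain the claim.

**Part 3.** Write $W=pz^T$ with $p\in\mathbb R^N$. By Part 1, no $z_i$ is zero. The equality in (8), for the rotation of channels $a$ and $b$, gives
$$z_az_b\sum_jp_j^2\Big[\frac1{1-\lambda|p_jz_b|}-\frac1{1-\lambda|p_jz_a|}\Big]=0.$$
The sum has the sign of $|z_b|-|z_a|$. Hence $|z_a|=|z_b|$. ∎

### C.2 Proof of Theorem 2

Apply Lemmas 2 and 3. The channels contribute $\sum_i\varphi(|w_i|^2)$ to $\Omega$, where $\varphi(y)=\rho(\sqrt y)$. The derivative $\varphi'(y)=\xi\lambda/(2-2\lambda\sqrt y)$ is continuous and strictly increasing on $[0,\lambda^{-2})$.

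Suppose that $y_a=|w_a|^2>y_b=|w_b|^2$. Rotating the pair by an angle $t$ changes these values to $y_a+\delta(t)$ and $y_b-\delta(t)$, where
$$\delta(t)=\langle w_a,w_b\rangle\sin2t-(y_a-y_b)\sin^2t.$$
The change in $\Phi$ is $(\varphi'(y_a)-\varphi'(y_b))\delta(t)+o(|\delta(t)|)$, and the coefficient is positive. Stationarity forces $\langle w_a,w_b\rangle=0$. The second derivative is then strictly negative, contradicting Lemma 3. ∎

### C.3 Proof of Proposition 1

Take $\lambda K<1/2$ and
$$W_*=\begin{pmatrix}K&1\\K&-1\end{pmatrix}.$$
Its columns are orthogonal, and $\pi$ multiplies each by a scalar. Therefore $\pi(W_*)=\Lambda W_*$ for a symmetric matrix $\Lambda$. Define
$$L(W)=\tau\|WW^T-W_*W_*^T\|_F^2-\tfrac12\langle\Lambda,WW^T\rangle.$$
Up to an additive constant, this has the stated form. Also $\nabla\Phi(W_*)=0$.

The second derivative of $\Phi$ along the rotation, divided by $2\xi\lambda$, is
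$$\frac{K^2}{(1-\lambda)^2}+\frac1{(1-\lambda K)^2}-\frac{K^2}{1-\lambda K}-\frac1{1-\lambda}
=\lambda(K+1)(3K-K^2-1)+O(\lambda^2).$$
This is positive for small $\lambda$.

The Hessian of $\Phi$ in direction $Z$ is $2\tau\|ZW_*^T+W_*Z^T\|_F^2$ plus a quadratic form independent of $\tau$. Since $W_*$ is invertible, the first term vanishes only along the rotation direction. The Hessian is therefore positive definite for large $\tau$.

Near $W_*$, steps have length $O(\eta|\theta_t-W_*|)$ by (6), and $\Phi$ does not increase. A small local sublevel set is thus invariant and contains no other critical point. By Lemma 2, all runs from it converge to $W_*$. ∎

### C.4 Proof of Lemma 1

Choose $\gamma\in(\sqrt{\beta_2},1)$ and $\omega\in(1,1/\gamma)$. Both families of averaging weights in (1) sum to one, and their $j$-th weights are at most $\gamma^{2j}$. Each $s_{t,I}$ is a seminorm of the gradient history. Hence any two histories in $\mathcal C$ satisfy
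$$|m_t-\tilde m_t|+|s_t-\tilde s_t|+|T_t-\tilde T_t|\le C\sum_{j=0}^t\gamma^j|\theta_{t-j}-\tilde\theta_{t-j}|.\tag{10}$$
Here we used $\xi>0$ and the fact that $\nabla L$ is bounded and Lipschitz on $\mathcal C$. A history constantly equal to $\theta$ has $T_t=F(\theta)$. In particular, $F$ is Lipschitz.

We argue by induction. Suppose that $\theta_0,\dots,\theta_t\in\mathcal C$ and that $|T_k|\le2|F(\theta_k)|$ for $k<t$. For small $\eta$,
$$|F(\theta_{k+1})|\ge(1-C\eta)|F(\theta_k)|\ge\omega^{-1}|F(\theta_k)|.$$
Therefore $|\theta_{t-j}-\theta_t|\le2\eta j\omega^j|F(\theta_t)|$. Apply (10) with the history constantly equal to $\theta_t$. Since $\sum_jj(\gamma\omega)^j<\infty$, we obtain (6), and hence $|T_t|\le2|F(\theta_t)|$.

Every block of $\psi(g_t)$ has norm at most $1-3c$. By (6), for small $\eta$ we get $|m_{t,I}|/(s_{t,I}+\xi)\le1-2c$. With $\eta\lambda\le1$, it follows that
$$\lambda|\theta_{t+1,I}|\le(1-\eta\lambda)\lambda|\theta_{t,I}|+\eta\lambda(1-2c).$$
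This closes the induction and proves both claims about $\mathcal C'$.

For (7), suppose that $|\Delta_k|\le\omega|\Delta_{k+1}|$ for all $k<t$. The right side of (10) is then at most $C|\Delta_t|/(1-\gamma\omega)$. This gives (7) at time $t$. For small $\eta$, it also gives $|\Delta_t|\le\omega|\Delta_{t+1}|$. ∎

### C.5 Proof of Lemma 2

By (5), $F=\psi(\nabla L)-\psi(-\pi)$. The Jacobian $D\psi(y)$ is symmetric and block diagonal. Its eigenvalues on block $I$ lie between $\xi/(|y_I|+\xi)^2$ and $1/\xi$. Integrating along the segment from $-\pi$ to $\nabla L$ gives
$$F(\theta)=P(\theta)\nabla\Phi(\theta),\qquad c_0\,\mathrm{Id}\preceq P(\theta)\preceq\xi^{-1}\mathrm{Id}$$
on $\mathcal C'$, for a constant $c_0>0$.

The gradient of $\Phi$ is Lipschitz on the convex set $\mathcal C'$. For small $\eta$, (6) therefore implies
$$\Phi(\theta_{t+1})\le\Phi(\theta_t)-\tfrac12c_0\eta|\nabla\Phi(\theta_t)|^2$$
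and
$$\tfrac12c_0\eta|\nabla\Phi(\theta_t)|\le|\theta_{t+1}-\theta_t|\le\frac{2\eta}{\xi}|\nabla\Phi(\theta_t)|.$$
These bounds and the Lipschitz property give both inequalities required by Lemma 4 in Appendix F. The function $\Phi$ is locally subanalytic, since it is built from analytic functions and Euclidean norms. Lemma 4 now proves convergence. ∎

### C.6 Proof of Lemma 3

Fix a critical point $\theta_*\in\mathcal C'$ at which $\nabla^2\Phi$ has a negative eigenvalue. Let $g=\nabla L(\theta_*)$ and $H=\nabla^2L(\theta_*)$. Call a block *active* if $g_I\ne0$. Put $n_I=g_I/|g_I|$ on active blocks and $n_I=0$ on the others.

**Step 1: Linearization.** The moments satisfy
$$m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad s_{t,I}^2=\beta_{2,t}s_{t-1,I}^2+(1-\beta_{2,t})|g_{t,I}|^2,$$
where $\beta_{k,t}=\beta_k(1-\beta_k^t)/(1-\beta_k^{t+1})\to\beta_k$.

For two runs, let $Z_t=(\Delta_t,Y_t)$. Here $Y_t$ collects the differences of $m_{t-1}$ and of the active coordinates of $s_{t-1}$. By (7), $|Y_t|\le C|\Delta_t|$.

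Treat the inactive values $s_{t,I}$ as extra inputs. The recursion for the other variables is then $C^1$ near the limiting state $(\theta_*,g,(|g_I|)_I)$. Its derivative in the extra inputs vanishes at that state, because $m_I=0$ on inactive blocks. By (7), the differences of these inputs are at most $C|\Delta_t|$.

Consequently, for each $\delta>0$, two runs whose states stay close enough to the limiting state from a sufficiently large time $T$ onwards satisfy
$$|Z_{t+1}-JZ_t|\le\delta|Z_t|\qquad(t\ge T).\tag{11}$$
The linear map $J$ sends $(x,y,\sigma)$ to $(x^+,y^+,\sigma^+)$, where
$$
\begin{aligned}
y^+&=\beta_1y+(1-\beta_1)Hx,\\
\sigma_I^+&=\beta_2\sigma_I+(1-\beta_2)\langle n_I,(Hx)_I\rangle,\\
x_I^+&=(1-\eta\lambda)x_I-\eta\Big[\frac{y_I^+}{|g_I|+\xi}-\frac{g_I\sigma_I^+}{(|g_I|+\xi)^2}\Big].
\end{aligned}
$$
The $\sigma$ terms are omitted on inactive blocks.

**Step 2: An unstable eigenvalue.** For $z\ge1$, put $P_k(z)=z(1-\beta_k)/(z-\beta_k)$. Since $\beta_1\le\beta_2$, we have $0<P_2\le P_1\le1$. Define a block diagonal matrix by
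$$E(z)_I=\frac{P_1(z)}{|g_I|+\xi}\,\mathrm{Id}-\frac{P_2(z)|g_I|}{(|g_I|+\xi)^2}\,n_In_I^T.$$
It is positive definite and at most $\xi^{-1}\mathrm{Id}$. Eliminating $y$ and $\sigma$ shows that $z$ is an eigenvalue of $J$ whenever the symmetric matrix
$$\Sigma(z)=\eta H+(z-1+\eta\lambda)E(z)^{-1}$$
is singular.

We have $E(1)=D\psi(g)=D\psi(\pi(\theta_*))$. Differentiating (5) gives $\nabla^2\Omega(\theta_*)=\lambda E(1)^{-1}$. Thus $\Sigma(1)=\eta\nabla^2\Phi(\theta_*)$ has a negative eigenvalue. For large $z$, the matrix $\Sigma(z)$ is positive definite. By continuity, $J$ has a real eigenvalue $z>1$.

**Step 3: The local stable set is null.** Let $\ell=(\ell_\theta,\ell_Y)$ be a real left eigenvector for $z$. The moment-to-moment block of $J$ has norm at most $\beta_2$. Its moment-to-parameter block has norm at most $2\eta/\xi$. Hence
$$|\ell_Y|\le\frac{2\eta}{\xi(1-\beta_2)}|\ell_\theta|.$$
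We may normalize $|\ell_\theta|=1$.

By Lemma 5 in Appendix F, for any $\varepsilon>0$ we can choose $\delta$ so that (11) implies $|\ell Z_T|\le\varepsilon|Z_T|$. Since $|Y_T|\le C|\Delta_T|$, this gives
$$|\ell_\theta\Delta_T|\le C(\varepsilon+\eta)|\Delta_T|\le\tfrac12|\Delta_T|$$
for small $\varepsilon$ and $\eta$. The required bound on $\eta$ is independent of $\theta_*$.

The values $\theta_T$ of all runs that stay in the chosen neighborhood therefore lie in a Lipschitz graph over $\ker\ell_\theta$. This is a null set. By (7), the map $\theta_0\mapsto\theta_T$ is injective and has a Lipschitz inverse on its image. The corresponding initial parameters also form a null set.

**Step 4: Covering.** If a run converges to a point close enough to $\theta_*$, its state eventually stays in the chosen neighborhood. Countably many such neighborhoods of parameters cover all strict saddles. Taking the union over this cover and over all sufficiently large $T$ completes the proof. ∎

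## D Connection between the Hessian diagonal and the channels

*Proof of Corollary 1.* Equation (3) follows from the chain rule, because $UV^T$ is linear in $U$.

**Part 1.** If $r=1$, all channels agree up to sign. For any $a,b$, a signed transposition of these channels fixes $W$ and preserves $L$. It exchanges coordinates $(j,a)$ and $(j,b)$ up to sign, so their second derivatives agree.

Suppose that $U$ has one row, and let $G=\nabla_M\mathcal L$. Stationarity gives
$$V_{ki}=-\frac{u_iG_k}{\lambda(|u_iG_k|+\xi)},\qquad\frac{\xi\lambda u_i}{1-\lambda|u_i|}=-\sum_kG_kV_{ki}.$$
If $u_i=0$, then $w_i=0$, which Theorem 1 excludes. Therefore
$$\frac{\xi\lambda^2}{1-\lambda|u_i|}=\sum_k\frac{G_k^2}{|u_i||G_k|+\xi}.$$
The left side increases strictly with $|u_i|$, and the right side does not increase. All $|u_i|$ are thus equal, and $w_i=\pm w_1$.

**Part 2.** The loss is constant along $(e^tu_i,e^{-t}v_i)$. Stationarity gives
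$$\sum_j\frac{U_{ji}^2}{1-\lambda|U_{ji}|}=\sum_k\frac{V_{ki}^2}{1-\lambda|V_{ki}|}.\tag{12}$$
It follows that
$$\frac{1-\mu}{2-\mu}\le\frac{|v_i|^2}{|w_i|^2}\le\frac1{2-\mu}.$$
Combine this with $\|w\|_3\le|w|\le N^{1/6}\|w\|_3$, equation (3) and Part 1 of Theorem 1. This gives the first bound.

For the second, we claim that $|v_i|\ge\|w_i\|_\infty/2$. This is immediate if $\lambda\|v_i\|_\infty\ge1/2$. Otherwise, (12) gives $|u_i|^2\le2|v_i|^2$, which also suffices. By Part 2 of Theorem 1, more than half of the channels have $|v_i|\ge\|W\|_\infty/(4N^{1/3})$. All channels have $|v_i|^2\le N\|W\|_\infty^2$. Now apply (3).

**Part 3.** For channel-wise AdamW, stationarity along the same rescaling gives $|u_i|=|v_i|$. By Theorem 2, all $|v_i|$ are equal. Apply (3).

**The model of [JML23].** Take $U=W_2$ and $V=W_1^T$. The quadratic part of $\Phi$ at zero is
$$-\sum_iu_i\langle A,v_i\rangle+\frac{\xi\lambda}2|\theta|^2.$$
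It takes negative values when $|A|>\xi\lambda$, so Lemma 3 excludes $W=0$. The diagonal Hessian entries in the two layers are $u_i^2$ and $|v_i|^2$. By Part 1 and (12), these are positive and independent of $i$. ∎

## E Analysis of the averaged dynamics

*Proof of Theorem 4.* Let
$$a_i=\big(v_i^T\mathbb E[\Gamma^T\Gamma]v_i\big)^{1/2},\qquad b_i=\big(u_i^T\mathbb E[\Gamma\Gamma^T]u_i\big)^{1/2},$$
so that $f_i=a_ib_i$. Equation (4) reads
$$\dot u_i=-\frac{D_U^{-1}Gv_i}{a_i}-\lambda u_i,\qquad\dot v_i=-\frac{D_V^{-1}G^Tu_i}{b_i}-\lambda v_i.\tag{13}$$
The positive diagonal matrices $D_U,D_V$ contain the square roots of the normalized row sums. These matrices, the moments of $\Gamma$ and $F_0$ are $C^1$ functions of $(WW^T,\vartheta)$. Channels interact only through these shared variables.

**Classes of equal curvature.** At the equilibrium, define
$$\widehat G=-D_U^{-1/2}GD_V^{-1/2},\qquad x_i=\sqrt{a_i}\,D_U^{1/2}u_i,\qquad y_i=\sqrt{b_i}\,D_V^{1/2}v_i.$$
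These vectors are nonzero, and (13) gives
$$\widehat Gy_i=\lambda\sqrt{f_i}\,x_i,\qquad\widehat G^Tx_i=\lambda\sqrt{f_i}\,y_i.$$
Each channel is thus a singular pair of $\widehat G$.

Group the channels by the value of $f_i$. Different classes span orthogonal singular subspaces. Within a class, the $x_i$ and the $y_i$ span spaces of the same dimension, which we call $k$. These dimensions sum to $r$, because
$$D_U^{1/2}MD_V^{1/2}=\widehat G\sum_i\frac{y_iy_i^T}{\lambda f_i}$$
and $\widehat G$ is injective on the span of the $y_i$.

**An unstable direction for one channel.** Let channel $*$ maximize $f_i$, and fix a class with value $f<f_*$. For $i$ in this class, let $J_i$ be the Jacobian of (13) in $w_i$ with the shared variables frozen. Let $J_i^0$ be the Jacobian with $a_i$ and $b_i$ frozen as well. Put
$$E_i=\operatorname{span}\{(u_i,0),(0,v_i)\}.$$
The equilibrium equations show that $J_i-J_i^0$ has range in $E_i$. The normalized terms in (13) are homogeneous of degree zero, so $J_i=-\lambda\,\mathrm{Id}$ on $E_i$.

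In the coordinates defining $(x_i,y_i)$, the map $J_i^0$ is
$$(x,y)\longmapsto\big(\widehat Gy/\sqrt f-\lambda x,\ \widehat G^Tx/\sqrt f-\lambda y\big).$$
It therefore has an eigenvector $\zeta_i^0\in E_*$ with eigenvalue
$$\nu=\lambda\big(\sqrt{f_*/f}-1\big)>0.$$
Orthogonality of the classes gives $\zeta_i^0\notin E_i$. Since $e_i':=(J_i-\nu)\zeta_i^0$ belongs to $E_i$, the vector
$$\zeta_i=\zeta_i^0+\frac{e_i'}{\lambda+\nu}$$
is nonzero and satisfies $J_i\zeta_i=\nu\zeta_i$. The eigenvalue $\nu$ is the same throughout the class.

**Removing the interaction.** Let $E$ be the sum of the spaces $E_i$ over the class, so that $\dim E=2k$. Perturbing channel $i$ by $\zeta_i$ changes $WW^T$, to first order, by $\zeta_iw_i^T+w_i\zeta_i^T$. This is a symmetrized product of a vector in $E+E_*$ with a vector in $E$. Such products span a space of dimension at most
$$k(2k+1)+4k=2k^2+5k.$$
If the class has more channels than this, there is a nonzero choice of coefficients $c_i$ for which the perturbation $(c_i\zeta_i)_i$ leaves $WW^T$ unchanged to first order. Extend it by zero on the other channels and on $\vartheta$. It is then an eigenvector of the full Jacobian with eigenvalue $\nu>0$, contrary to the hypothesis.

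Every class with $f<f_*$ thus has at most $2k^2+5k$ channels. Summing over these classes gives at most $2r^2+5r$. ∎

## F Auxiliary lemmas

The first lemma combines the Łojasiewicz inequality of [BDL07] with [ABS13, Theorem 2.9].

**Lemma 4.** *Let $\Phi$ be $C^1$ and locally subanalytic on an open set, and let $(\theta_t)$ lie in a compact subset of it. Suppose that, for constants $a,b>0$ and all $t$,*
$$\Phi(\theta_{t+1})+a|\theta_{t+1}-\theta_t|^2\le\Phi(\theta_t),\qquad|\nabla\Phi(\theta_{t+1})|\le b|\theta_{t+1}-\theta_t|.$$
*Then $\theta_t$ converges to a critical point of $\Phi$.*

The second is a standard cone estimate.

**Lemma 5.** *Let $\ell J=z\ell$ with $z>1$ real. For each $\varepsilon>0$ there is $\delta>0$ such that every bounded sequence satisfying $|Z_{t+1}-JZ_t|\le\delta|Z_t|$ for all $t\ge T$ has $|\ell Z_T|\le\varepsilon|Z_T|$.*

*Proof.* Split the space into the generalized eigenspaces $E^+$ and $E^-$ for eigenvalues of modulus greater than one and at most one. The functional $\ell$ vanishes on $E^-$. Choose norms and constants $a>b>1$ with $\|Jx\|\ge a\|x\|$ on $E^+$ and $\|Jx\|\le b\|x\|$ on $E^-$.

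Fix $\alpha\in(0,1)$. If $Z_t\ne0$ and $\|Z_t^+\|\ge\alpha\|Z_t^-\|$, then
$$\|Z_{t+1}^+\|\ge(a-e)\|Z_t^+\|,\qquad\alpha\|Z_{t+1}^-\|\le(b+e)\|Z_t^+\|,$$
where $e=C_J\delta(1+1/\alpha)$ and $C_J$ depends only on the splitting and the norms. If $2e\le a-b$, the cone condition persists and $\|Z_t^+\|$ grows exponentially. Boundedness therefore forces $\|Z_T^+\|\le\alpha\|Z_T^-\|$. Choosing first $\alpha$ and then $\delta$ sufficiently small proves the claim. ∎
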